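# A Short Analysis of Private Alternating Minimization for Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Rush, Smith, Song and Thakurta bounded the excess risk of a user-level private alternating minimization algorithm for regression problems that share a low-dimensional subspace. We give a short, self-contained proof of their theorem, for the same algorithm and under weaker sample size assumptions. The errors in the users' local fits are centered and isotropic, so they act on the shared update as a ridge penalty, which does not change its column space. Comparing the actual update with the ridge solution gives a scalar recursion for the prediction error. The proof needs no prior analysis of alternating minimization.

## 1 Introduction

A user with few examples cannot fit a high-dimensional model alone. Many such users can learn a common representation together and then fit small personal models on top of it. Because everyone receives the representation, it should reveal little about any one user's data.

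Jain et al. [13] showed that this is possible for linear regression with Gaussian features. Their algorithm alternates between local least squares fits and a noisy least squares update of the representation. Its analysis builds on the non-private analysis of Thekumparampil et al. [17], and four lemmas from that paper carry most of the work. We replace both layers with one direct argument.

### 1.1 Contributions

**Problem Setting:** Each of $n$ users holds $m$ examples from a linear model with regression vector $\theta_j=U^*v_j^*\in\mathbb R^d$ and noise variance $\sigma^2$. The shared matrix $U^*\in\mathbb R^{d\times k}$ has orthonormal columns. We call any such matrix an *embedding*.

**Measure of Accuracy:** With standard Gaussian features and squared loss, the excess population risk of an embedding $U$ and personal models $V=[v_1|\cdots|v_n]$ is
$$\mathsf{Risk}(U,V)=\frac1n\sum_j\|Uv_j-\theta_j\|^2 .$$
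The quantity we track is $f(U)=\min_V\mathsf{Risk}(U,V)$.

**The Argument:** Given $U$, user $j$'s local fit equals $U^\top\theta_j$ plus a centered error whose covariance is a multiple of the identity. Put $\Sigma=\frac1n\sum_j\theta_j\theta_j^\top$. We average the normal equations of the shared update over all the data of the round, *including the data used for the local fits*. Up to the subsampling of users, the averaged equations have the solution
$$\bar Z=\Sigma U\,(U^\top\Sigma U+\rho I)^{-1}$$
for a scalar $\rho\ge0$. However large $\rho$ is, $\bar Z$ has exactly the column space of $U^*$.

A deterministic calculation, in which $\rho$ cancels, bounds the next value of $f$ by the squared residual of the actual equations at $\bar Z$. That residual is a centered sum over independent users, plus privacy noise. Up to logarithms, and with $\mu$ the incoherence parameter, this gives
$$f(U^{+})\ \lesssim\ \frac{\mu^2kd}{nm}\,f(U)+\text{(label noise and privacy noise)}.$$

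**What Is Simpler:** The proof in [13, 17] has five components that we do not need:

1. control of the spectrum of the realized local fits;
2. an expansion of the inverse of the noisy Gram operator, with a separate estimate for each resulting term;
3. a bound on the inverse of the triangular factor in the QR step;
4. a starting point whose accuracy improves with the condition number;
5. a conversion from subspace distance to risk.

All our sums are bounded by one standard matrix moment inequality. Lemma 4.6 contains the entire analysis of a round.

### 1.2 Related Work

**Private Personalization:** We know of no other proof of the theorem of [13]. Snedeker, Zhou and Bassily [16] analyze a different algorithm, a private version of FedRep [6]. They obtain a better privacy term for well-conditioned problems, with a number of rounds that grows with the condition number. Our privacy proof is that of [13]. Our treatment of the initializer also follows their plan of matrix concentration followed by eigenvector perturbation.

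**Non-private Analyses:** The closest simplification is Vaswani's [18], for a gradient variant without label noise or privacy. That proof centers the local fits at $U^\top\theta_j$, as we do. It retains components 1, 3 and 4 above. Recent work also treats spectral estimators [3], and gradient descent when each task has at least $d$ examples [7].

**Borrowed Ideas:** The view of alternating least squares as a perturbed power method comes from [12, 10]. Deterministic predictions for its sample-split iterates are developed in [4] for rank-one sensing. That noise in regressors acts as a ridge penalty is classical [8, 1], as is the exact risk of least squares with Gaussian design [2]. Our contribution is to use the ridge solution as the point of comparison and to run the recursion on $f$.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\vec Z$ for the stacked columns of $Z$, so that $\langle v\otimes x,\vec Z\rangle=x^\top Zv$. Let $\mathsf{clip}(a;\tau)=a\min\{1,\tau/\|a\|\}$ and $P_U=I-UU^\top$. Then $f(U)=\operatorname{tr}(P_U\Sigma P_U)$.

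With $T\ge2$ the number of rounds, set $L=T+\log(dmn)$. As in the proofs of [13], powers of $L$ count as logarithmic factors. We write $a\lesssim a'$ if $a\le L^Ca'$ for an absolute constant $C$. We set $\Lambda=L^{C_0}$, where the absolute constant $C_0$ is chosen last and is sufficiently large. *With high probability* (w.h.p.) means with failure probability at most $\mathrm e^{-8L}$.

## 2 Background on Privacy and Concentration

**User-level privacy:** Two inputs are neighbors if one arises from the other by replacing all the data of one user. An algorithm is $(\varepsilon,\delta)$-differentially private if the probabilities $p,p'$ of any output event on neighboring inputs satisfy $p\le \mathrm e^\varepsilon p'+\delta$. We work in the billboard model: the guarantee covers everything the server publishes, and personal models stay with their owners.

We use three facts about Rényi divergence of order $\alpha>1$ [14].

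- Gaussian noise with standard deviation $\Delta$ times the $\ell_2$-sensitivity gives divergence at most $\alpha/(2\Delta^2)$.
- These bounds add under adaptive composition.
- Divergence at most $r$ implies $\big(r+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-differential privacy.

**Moment bounds:** Let $|Y|_p=(\mathbb E\|Y\|^p)^{1/p}$. We write $Y\lhd a$ if, for an absolute constant $C$,
$$|Y|_p\le p^Ca\qquad\text{for all }L\le p\le m/C .$$
We will assume $m\ge\Lambda$, so this range includes $p=10L$.

By Minkowski's and Hölder's inequalities, such bounds can be added and multiplied without independence. By Markov's inequality, $Y\lhd a$ implies $\|Y\|\lesssim a$ except with probability $\mathrm e^{-10L}$. Hence $O(nm)$ such conclusions hold simultaneously w.h.p. A standard Gaussian vector in $\mathbb R^\ell$ is $\lhd\sqrt\ell$. So is a *symmetric Gaussian* $\ell\times\ell$ matrix, meaning one whose upper triangle has i.i.d. $\mathcal N(0,1)$ entries.

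**Fact 2.1** (Matrix moment inequality [5, Theorem A.1])**.** *Let $Y_j$ be independent self-adjoint $\ell\times\ell$ matrices with symmetric distributions. For $\ell\ge3$, $p\ge2$ and $q=\max\{p,2\log \ell\}$,*
$$\Big|\sum_jY_j\Big|_p\le\sqrt{\mathrm eq}\,\Big\|\sum_j\mathbb EY_j^2\Big\|^{1/2}+2\mathrm eq\,\Big|\max_j\|Y_j\|\Big|_p .$$

We use it in three standard forms, the last of which goes back to Rudelson [15].

**Lemma 2.2.** *Let $Y_1,\dots,Y_N$ be independent and of dimension at most $\mathrm e^{2L}$, with $N\le \mathrm e^L$ and $Y_j\lhd R_j$. Put $R=\max_jR_j$ and $X=\sum_j(Y_j-\mathbb EY_j)$.*

*(a) For self-adjoint matrices, $X\lhd\|\sum_j\mathbb EY_j^2\|^{1/2}+R$.*

*(b) For vectors, $X\lhd(\sum_jR_j^2)^{1/2}$.*

*(c) For positive semidefinite matrices with $\sum_j\mathbb EY_j=NI$ and $R\le N$, we have $X\lhd\sqrt{NR}$.*

**Fact 2.3** (Hoeffding [11, Theorem 4]; for vectors see [9])**.** *Draw $N$ elements uniformly from a finite list of vectors. Any convex function of their sum has expectation no larger under sampling without replacement than under sampling with replacement.*

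## 3 Private Alternating Minimization

The following is the algorithm of [13] (their Algorithms 1–3), with sums rescaled to averages. Its public parameters are $T$, a noise multiplier $\Delta$, and clipping thresholds $\eta,\zeta$. Let $b=m/4$ be an integer.

As in [13, Section 4.2], the initializer reads a separate sample. We give it $m$ further examples per user; reserving a constant fraction of the data instead changes only constants. The map $\mathsf{sym}$ copies the upper triangle of a matrix onto the lower one.

**Algorithm 1** (Priv-AltMin [13])

1. *Initialization.* Split each user's separate sample into $m/2$ pairs. For each pair $(x,y),(x',y')$, form
$$W=\mathsf{clip}(y;\zeta)\,\mathsf{clip}(y';\zeta)\ \mathsf{sym}\Big(\frac{xx'^\top}{\|x\|\|x'\|}\Big).$$
Let $M$ be the average of these $nm/2$ matrices, plus $2\Delta\zeta^2/n$ times a symmetric Gaussian matrix. Let $U^{(1)}$ consist of the top $k$ eigenvectors of $M$.

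2. *Batches.* Split the users uniformly at random into batches $J_1,\dots,J_T$ whose sizes differ by at most one.

3. *Rounds.* For $t=1,\dots,T$, put $U=U^{(t)}$, $J=J_t$ and $N=|J|$.
   - Each $j\in J$ computes $v_j=\arg\min_v\sum_{i\le b}(y_{ij}-x_{ij}^\top Uv)^2$.
   - With $w_{ij}=\mathsf{clip}(v_j\otimes x_{ij};\eta)$, and sums over $j\in J$ and $b<i\le2b$, set
   $$H=\frac1{Nb}\sum w_{ij}w_{ij}^\top,\qquad h=\frac1{Nb}\sum\mathsf{clip}(y_{ij};\zeta)\,w_{ij}.$$
   - Let $G$ be $2\Delta\eta^2/N$ times a symmetric Gaussian matrix, and let $g$ be $2\Delta\eta\zeta/N$ times a standard Gaussian vector.
   - Solve $(H+G)\vec Z=h+g$, and let $U^{(t+1)}$ be the Q factor of $Z\in\mathbb R^{d\times k}$. If $H+G$ is not positive definite, use any fixed embedding.

4. *Output.* Publish $U^{\rm priv}=U^{(T+1)}$. Each user computes $v_j^{\rm priv}=\arg\min_v\sum_{i>m/2}(y_{ij}-x_{ij}^\top U^{\rm priv}v)^2$.

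## 4 Excess Risk for Linear Regression

**Data generation:** The vectors $\theta_j=U^*v_j^*$ are fixed, and $y_{ij}=\langle x_{ij},\theta_j\rangle+z_{ij}$. All $x_{ij}\sim\mathcal N(0,I_d)$ and $z_{ij}\sim\mathcal N(0,\sigma^2)$ are independent. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\Sigma$. Put $\mu=\max_j\|\theta_j\|/\sqrt{k\lambda_k}$ and $\mathsf{NSR}=\sigma/\sqrt{\lambda_k}$.

**Parameters:** For a sufficiently large absolute constant $c$, take
$$\Delta=\frac{\sqrt{16\log(1/\delta)}}{\varepsilon},\qquad\eta=L^c\mu\sqrt{\lambda_kdk},\qquad\zeta=L^c\big(\sigma+\mu\sqrt{k\lambda_k}\big).$$
Take any $T\ge2$ with $2^{2-T}\le\mathsf{NSR}+\Delta$. This covers the choice $T=\Omega\big(\log\frac{\lambda_1/\lambda_k}{\mathsf{NSR}+\Delta}\big)$ of [13]. As in the privacy proofs of [13], we take $\varepsilon\le\log(1/\delta)$.

**Assumption 4.1.** *The sample sizes satisfy*
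$$m\ge\Lambda k,\qquad n\ge\Lambda\Big(\frac{\lambda_1}{\lambda_k}\mu^2dk+\Delta(\mathsf{NSR}^2+\mu^2k)\,d^{3/2}\Big).$$

**Theorem 4.2** (Main result; Theorem 4.2 of [13])**.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private in the billboard model. Under Assumption 4.1,*
$$\mathbb E\,\mathsf{Risk}(U^{\rm priv},V^{\rm priv})\le L^{O(1)}\left(\frac{\Delta^2(\sigma^2+\mu^2k^2d\lambda_k)\,\mu^4k^3d^2}{n^2}+\frac{\sigma^2\mu^4k^2d}{nm}\right)+\sigma^2. \tag{1}$$
*If also $nm\ge\Lambda d\,\mathsf{NSR}^4$, the last term can be replaced by $6k\sigma^2/m$.*

**Remark 1.** Assumption 4.1 of [13] additionally requires $m=\widetilde\Omega(k\,\mathsf{NSR}+k^2)$ and $n=\widetilde\Omega(d(\sigma^2/k+\mu^2\lambda_k)^2)$. The last term of the bound there is $(k/m+1)\sigma^2$. When $\lambda_k=\Omega(1)$, the additional requirements imply $nm=\widetilde\Omega(d\,\mathsf{NSR}^4)$. So we also recover the $\sigma^2k/m$ term of the informal Theorem 1.1 in [13].

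**Remark 2.** The display in Theorem 4.2 of [13] has $\Delta$ where (1) has $\Delta^2$. This is a misprint: their informal theorem, their Remark 1 and their proof all give the square. For $\Delta\lesssim1$, (1) implies the printed bound. For large $\Delta$ the printed bound is false, as we show in Appendix A.8.

Two of the lemmas behind the theorem do not depend on convergence. All proofs are in Appendix A.

**Lemma 4.3** (Privacy)**.** *On arbitrary data, the sequence $U^{(1)},\dots,U^{(T+1)}$ is $(\varepsilon,\delta)$-differentially private.*

**Lemma 4.4** (Local fits)**.** *Let $m\ge\Lambda k$ and fix an embedding $U$. Let $v_j$ be user $j$'s least squares fit on $m'\ge m/4$ examples, and put $s_j^2=\sigma^2+\|P_U\theta_j\|^2$. Then $e_j=v_j-U^\top\theta_j$ satisfies*
$$\mathbb Ee_j=0,\qquad\mathbb Ee_je_j^\top=\frac{s_j^2}{m'-k-1}\,I,\qquad e_j\lhd s_j\sqrt{k/m}.$$

**Normalization:** Scaling the labels and both thresholds by a common factor leaves the embeddings unchanged, so from now on $\lambda_k=1$. Put
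$$B=\max_j\|\theta_j\|=\mu\sqrt k,\qquad\beta=\frac{B^2d}{nm},\qquad\mathcal E=\frac{\Delta^2(\sigma^2+B^2dk)B^2kd^2}{n^2}+\beta\sigma^2 .$$
The bracket in (1) equals $B^2\mathcal E$. We have $k\le\operatorname{tr}\Sigma\le\min\{B^2,k\lambda_1\}$, and Assumption 4.1 gives
$$n\ge\Lambda B^2d,\qquad n\ge\Lambda\Delta(\sigma^2+B^2)d^{3/2},\qquad nm\ge\Lambda^2dB^2\operatorname{tr}\Sigma. \tag{2}$$
The *main regime* is
$$\mathcal E\le1/\Lambda,\qquad k\sigma^2\le mB^2,\qquad nm\ge\Lambda d\sigma^4. \tag{3}$$
Outside it, every embedding turns out to satisfy (1). The next three lemmas assume Assumption 4.1 and (3).

### 4.1 Local Convergence

Call an embedding $U$ *good* if $\|P_U\Sigma P_U\|\le1/4$. Since $\Sigma$ has rank $k$, a good $U$ has $f(U)\le k/4$. Conversely, $f(U)\le1/4$ implies that $U$ is good.

Call a batch $J$ *balanced* if $\Sigma_J=\frac1{|J|}\sum_{j\in J}\theta_j\theta_j^\top$ satisfies $\frac12\Sigma\preceq\Sigma_J\preceq\frac32\Sigma$.

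**Lemma 4.5** (Batches)**.** *W.h.p. all batches are balanced.*

**Lemma 4.6** (One round)**.** *Fix a good embedding $U$ and a balanced batch $J$. W.h.p. the output $U^+$ of the round satisfies $f(U^+)\lesssim\beta f(U)+\mathcal E$.*

### 4.2 Initialization

Lemma 4.6 asks only for a good starting point, so a constant-accuracy estimate suffices.

**Lemma 4.7** (Starting point)**.** *W.h.p. $U^{(1)}$ is good.*

## 5 Conclusion

The guarantee of [13] follows from comparing each shared update with a ridge solution that has the correct column space. In the main regime, the proof gives $\mathbb Ef(U^{\rm priv})\lesssim\mathcal E$, which is smaller than the bracket in (1) by a factor of $\mu^2k$.

**Limitations and Future Directions:** We have not optimized logarithmic factors. The exact centering and isotropy in Lemma 4.4 rely on Gaussian features. Extending the argument to the sub-Gaussian setting of [16] would require a bound on the bias of the local fits.

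## A Deferred Proofs

### A.1 Proof of Lemma 2.2

Symmetrization gives $|X|_p\le2|\sum_j\pm Y_j|_p$, with independent random signs. For $p\ge L$,
$$\Big|\max_j\|Y_j\|\Big|_p\le N^{1/p}\max_j|Y_j|_p\le \mathrm e\max_j|Y_j|_p .$$
So Fact 2.1 gives (a), after padding with zeros if the dimension is below 3.

For (b), apply (a) to the matrices $\begin{pmatrix}0&Y_j\\Y_j^\top&0\end{pmatrix}$.

For (c), let $R'=\mathrm e\max_j|Y_j|_L\lesssim R$. Splitting according to whether $\|Y_j\|\le R'$ gives $Y_j^2\preceq R'Y_j+R'^{\,2-L}\|Y_j\|^LI$. Hence $\|\sum_j\mathbb EY_j^2\|\le NR'+N\mathrm e^{-L}R'^2\lesssim NR$, and (a) applies. ∎

### A.2 Proof of Lemma 4.3

Fix the batches and two neighboring inputs. Regard $M$ and every $H+G$ and $h+g$ as released. Given the earlier releases, the replaced user affects only three statistics: the average in $M$, and the $H$ and $h$ of that user's round.

Identify symmetric matrices with their upper triangles. The three sensitivities are then at most $2\zeta^2/n$, $2\eta^2/N$ and $2\eta\zeta/N$. The total Rényi divergence is therefore at most $3\alpha/(2\Delta^2)$.

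Take $\alpha=1+2\log(1/\delta)/\varepsilon\le3\log(1/\delta)/\varepsilon$. The resulting privacy parameter is at most $9\varepsilon/32+\varepsilon/2\le\varepsilon$. The embeddings are functions of the releases, and averaging over the batches preserves the guarantee. ∎

### A.3 Proof of Lemma 4.4

Write $y=\langle U^\top x,U^\top\theta_j\rangle+(\langle x,P_U\theta_j\rangle+z)$. The term in parentheses is $\mathcal N(0,s_j^2)$ and independent of $U^\top x$. Let $X$ be the $m'\times k$ standard Gaussian matrix with rows $x_{ij}^\top U$. Given $X$, we have $e_j\sim\mathcal N(0,s_j^2(X^\top X)^{-1})$.

The reciprocal of $((X^\top X)^{-1})_{11}$ is the squared distance from the first column of $X$ to the span of the others. It is thus $\chi^2_\nu$ with $\nu=m'-k+1\ge m/8$. By rotation invariance, for every unit vector $u$,
$$\langle u,e_j\rangle\sim s_j\,\mathcal N(0,1)/\chi_\nu,$$
with independent numerator and denominator.

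For integers $q<\nu/2$, we have $\mathbb E\chi_\nu^{-2q}=\prod_{i=1}^q(\nu-2i)^{-1}$. Symmetry and the case $q=1$ give the mean and covariance. The cases $q\le\nu/4$ give $\langle u,e_j\rangle\lhd s_j/\sqrt m$. Minkowski's inequality for the sum of the $k$ squared coordinates gives the last claim. ∎

### A.4 Proof of Lemma 4.5

On the range of $\Sigma$, the matrices $\Sigma^{-1/2}\theta_j\theta_j^\top\Sigma^{-1/2}$ average to $I$ and have norm at most $B^2$. Each batch is a uniform sample of $N\ge n/(2T)$ users. Lemma 2.2(c), Fact 2.3 and (2) give
$$\Sigma^{-1/2}\Sigma_J\Sigma^{-1/2}-I\lhd\sqrt{B^2/N}\le\sqrt{2T/\Lambda}.$$
So w.h.p. the left side has norm at most $1/2$ for all $T$ batches. ∎

### A.5 Proof of Lemma 4.6

Sums over $j$ run over $J$, and $N\ge n/(2T)$. Write $v_j=a_j+e_j$ with $a_j=U^\top\theta_j$.

Lemma 4.4 and $k\sigma^2\le mB^2$ give $v_j\lhd B$. Hence $v_j\otimes x_{ij}\lhd B\sqrt d$, and also $y_{ij}\lhd\sigma+B$. For $c$ large enough, w.h.p. nothing is clipped. It therefore suffices to analyze the round with clipping removed; we do not condition on this event.

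**Step 1: the ridge solution.** Since $U^*U^{*\top}\preceq\Sigma$ and $U$ is good, $\|P_UU^*\|^2\le1/4$. So the square matrix $Q=U^\top U^*$ satisfies $Q^\top Q\succeq\frac34I$. Define
$$A=U^*Q^{-1},\qquad K=\frac1N\sum_ja_ja_j^\top,\qquad\rho=\frac1N\sum_j\frac{s_j^2}{b-k-1},\qquad S=K+\rho I .$$
Then $\|A\|\le2$ and $Aa_j=\theta_j$. Because $J$ is balanced,
$$K=U^\top\Sigma_JU\succeq\tfrac12QQ^\top\succeq\tfrac38I,\qquad\rho\lesssim\frac{\sigma^2+f(U)}m. \tag{4}$$
The fit $v_j$ is independent of the examples with $i>b$. Lemma 4.4 therefore gives $\mathbb EH=S\otimes I_d$ and $\mathbb Eh=\overrightarrow{AK}$. The solution of the averaged equations is
$$\bar Z=AKS^{-1},\qquad\|\bar Z\|\le2 .$$

**Step 2: curvature.** Apply Lemma 2.2(c) to the users' contributions to $H$, conjugated by $(S\otimes I)^{-1/2}$. Each contribution is $\lhd B^2d$, and $B^2d/N\le2T/\Lambda$. So w.h.p. $H\succeq\frac12S\otimes I$.

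The privacy noise satisfies
$$G\lhd\frac{\Delta\eta^2\sqrt{dk}}N\lesssim\sqrt{\mathcal E/k},\qquad g\lhd\frac{\Delta\eta\zeta\sqrt{dk}}N\lesssim\sqrt{\mathcal E}. \tag{5}$$
Since $\mathcal E\le1/\Lambda$ and $S\succeq\frac38I$, w.h.p.
$$H+G\succeq\tfrac14\,S\otimes I. \tag{6}$$

**Step 3: the residual.** Put $r_j=\theta_j-\bar Zv_j$. Then
$$h-H\vec{\bar Z}=\frac1N\sum_jv_j\otimes u_j,\qquad u_j=\frac1b\sum_{b<i\le2b}x_{ij}\big(\langle x_{ij},r_j\rangle+z_{ij}\big). \tag{7}$$
The terms for different users are independent, and their sum has mean zero by Step 1.

Since $I-KS^{-1}=\rho S^{-1}$, we have
$$r_j=\rho AS^{-1}a_j-\bar Ze_j\ \lhd\ R_j:=\rho\|S^{-1}a_j\|+s_j\sqrt{k/m}.$$
Using $\rho KS^{-2}\preceq I$,
$$\frac1N\sum_jR_j^2\le2\rho^2\operatorname{tr}(KS^{-2})+2k\rho\le4k\rho .$$

Given $v_j$, the vector $u_j$ is an average of $b$ independent vectors with mean $r_j$, each $\lhd\sqrt d\,(\|r_j\|+\sigma)$. By Lemma 2.2(b), conditionally, $u_j-r_j\lhd\sqrt{d/m}\,(\|r_j\|+\sigma)$. Integrating over $v_j$ and using $k\le\min\{d,m\}$ gives
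$$u_j\lhd R_j\sqrt{d/k}+\sigma\sqrt{d/m}.$$
Now apply Lemma 2.2(b) to (7), and then use (4):
$$h-H\vec{\bar Z}\ \lhd\ \sqrt{\frac{B^2d}N\Big(\rho+\frac{\sigma^2}m\Big)}\ \lesssim\ \sqrt{\beta\big(f(U)+\sigma^2\big)} .$$
Let $\omega=h+g-(H+G)\vec{\bar Z}$. Adding the noise terms from (5), with $\|\bar Z\|_F\le2\sqrt k$, we obtain w.h.p.
$$\|\omega\|^2\lesssim\beta f(U)+\mathcal E. \tag{8}$$

**Step 4: from residual to risk.** This step is deterministic. Let $D=Z-\bar Z$, so that $(H+G)\vec D=\omega$. Let $\lambda\ge3/8$ be the least eigenvalue of $K$. By (6),
$$\tfrac14\|DS^{1/2}\|_F^2\le\langle\vec D,\omega\rangle\le\frac{\|DS^{1/2}\|_F\,\|\omega\|}{\sqrt{\lambda+\rho}},\qquad\text{so}\qquad\|DS^{1/2}\|_F^2\le\frac{16\|\omega\|^2}{\lambda+\rho}.$$
The column space of $U^+$ contains $ZSK^{-1}a_j=\theta_j+DSK^{-1}a_j$. Therefore $\|P_{U^+}\theta_j\|\le\|DSK^{-1}a_j\|$. Square this and average over the balanced batch. Since $SK^{-1}S\preceq\frac{\lambda+\rho}\lambda S$,
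$$\tfrac12f(U^+)\le\operatorname{tr}\big(DSK^{-1}SD^\top\big)\le\frac{\lambda+\rho}{\lambda}\,\|DS^{1/2}\|_F^2\le\frac{16}\lambda\|\omega\|^2 .$$
Together with (8), this proves the lemma. ∎

### A.6 Proof of Lemma 4.7

W.h.p. no label is clipped, so we again remove the clipping. A pair belonging to user $j$ contributes $W=\mathsf{sym}(\phi\phi'^\top)$, where $\phi,\phi'$ are independent copies of $yx/\|x\|$. By rotation invariance, $\mathbb E\phi=\gamma\theta_j$ with $\gamma=\mathbb E\|x\|/d\ge(2d)^{-1/2}$. Hence $\widehat\Sigma=M/\gamma^2$ has mean $\Sigma$.

Put $\tau_j^2=\sigma^2+\|\theta_j\|^2$ and let $u$ be a unit vector. We have $\mathbb Ey^4=3\tau_j^4$ and $\mathbb E\langle u,x/\|x\|\rangle^4\le3/d^2$. By Cauchy–Schwarz, $\mathbb E\phi\phi^\top\preceq(3\tau_j^2/d)I$. Now
$$(Wu)_l=\phi_l\sum_{l'\ge l}\phi'_{l'}u_{l'}+\phi'_l\sum_{l'<l}\phi_{l'}u_{l'},$$
so independence gives $\mathbb E(Wu)_l^2\le2(3\tau_j^2/d)^2$. Summing over $l$ yields $\|\mathbb EW^2\|\le18\tau_j^4/d$.

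Also $W\lhd\sigma^2+B^2$ and $\frac1n\sum_j\tau_j^4\le2(\sigma^4+B^2\operatorname{tr}\Sigma)$. Lemma 2.2(a), together with the privacy noise, gives
$$\widehat\Sigma-\Sigma\ \lhd\ \sqrt{\frac{d(\sigma^4+B^2\operatorname{tr}\Sigma)}{nm}}+\frac{d(\sigma^2+B^2)}{nm}+\frac{\Delta(\sigma^2+B^2)d^{3/2}}n .$$
By (2), (3) and $\sigma^2\le\sigma^4+B^2$, the right side is $O(\Lambda^{-1/2})$. So w.h.p. $\|\widehat\Sigma-\Sigma\|\le1/4$.

Let $P=P_{U^{(1)}}$. By Weyl's inequality, the eigenvalues of $\widehat\Sigma$ after the first $k$ lie in $[-\frac14,\frac14]$. Thus $\|P\widehat\Sigma\|\le1/4$ and $\|P\Sigma\|\le1/2$. Since $\Sigma\preceq\Sigma^2$, we conclude that $\|P\Sigma P\|\le\|P\Sigma\|^2\le1/4$. ∎

### A.7 Proof of Theorem 4.2

Privacy is Lemma 4.3. For utility, write $f_t=f(U^{(t)})$. The last $m/2$ examples of each user are independent of $U^{\rm priv}$. Pythagoras' theorem and Lemma 4.4 give
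$$\mathbb E[\mathsf{Risk}\mid U^{\rm priv}]=f_{T+1}+\frac{k(\sigma^2+f_{T+1})}{m/2-k-1}\le2f_{T+1}+\frac{4k\sigma^2}m. \tag{9}$$

**Outside the main regime.** Every embedding has $f\le\operatorname{tr}\Sigma\le B^2$. There are three cases.

- If $\mathcal E>1/\Lambda$, then $f\le\Lambda B^2\mathcal E$.
- If $k\sigma^2>mB^2$, then $f\le k\sigma^2/m$.
- If $nm<\Lambda d\sigma^4$, then (2) gives $f^2\le B^2\operatorname{tr}\Sigma\le\sigma^4/\Lambda$, so $f\le\sigma^2/4$.

In each case (9) gives (1), since $m\ge8k$. The first two cases also give the version with $6k\sigma^2/m$, whose hypothesis excludes the third.

**In the main regime.** Condition on balanced batches and a good $U^{(1)}$, as provided by Lemmas 4.5 and 4.7. Each round uses fresh examples. So whenever $U^{(t)}$ is good, Lemma 4.6 gives w.h.p.
$$f_{t+1}\le F(\beta f_t+\mathcal E)$$
for a fixed $F\lesssim1$.

A good $U^{(t)}$ has $f_t\le k$, and $\beta k\le\Lambda^{-2}$ by (2). Hence $f_{t+1}\le2F/\Lambda\le1/4$, and $U^{(t+1)}$ is good too. The recursion therefore holds in all rounds, outside an event of total probability at most $(T+2)\mathrm e^{-8L}\le \mathrm e^{-7L}$.

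The choice of $T$ and the definition of $\mathcal E$ give
$$4^{2-T}\beta^2k\le2(\sigma^2+\Delta^2)\beta^2k\le2\mathcal E. \tag{10}$$
Since $F\beta\le1/4$, unrolling the recursion yields
$$f_{T+1}\le(F\beta)^Tk+2F\mathcal E\le F^2\,4^{2-T}\beta^2k+2F\mathcal E\lesssim\mathcal E .$$
By (2) and (10), the failure event adds at most $B^2\mathrm e^{-7L}\le \mathrm e^{-2L}\le4^{-T}\beta^2\le\mathcal E$ to the expectation. So $\mathbb Ef_{T+1}\lesssim\mathcal E\le B^2\mathcal E$, and (9) gives both versions of the bound. ∎

### A.8 The Square on $\Delta$ Is Necessary

This section supports Remark 2 and is not used above. Take $d=2$, $k=1$, $\sigma=0$ and $\theta_j=(1,0)^\top$ for all $j$. Let $m=n$, $\Delta=\sqrt n$ and $T=O(\log n)$. For large $n$, the assumptions of [13] and (3) hold, and $\mathcal E=O(1/n)$.

In the last round, A.5 shows that w.h.p. $H+G$ is positive definite, $\|H+G\|\le\eta^2+1\lesssim1$, and $\|Z\|\le3$. The first two events do not involve that round's $g$. On them, given everything but $g$, the coordinate $Z_2$ is Gaussian with standard deviation at least
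$$\frac{2\Delta\eta\zeta}{N\|H+G\|}\gtrsim n^{-1/2}.$$
So with constant probability, $\mathsf{Risk}\ge f(U^{\rm priv})=Z_2^2/\|Z\|^2\gtrsim1/n$. With $\Delta$ in place of $\Delta^2$, the right side of (1) would be $L^{O(1)}n^{-3/2}$, which is smaller for large $n$. ∎
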